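# Limits of Pure Dynamic Programming for Variants of the Shortest Path Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the universal shortest path problem, the $i^{th}$-largest edge cost of a path is multiplied by a weight coefficient $\lambda_i$. If the coefficients form a fixed number of blocks, Turner solves the problem on acyclic digraphs by sorting the edges and then applying dynamic programming. We determine when this can be improved to a single recursion of Bellman-Ford type, which uses only $\min$, $\max$ and $+$, does not depend on the costs and returns the exact optimal value. Let the coefficients be non-negative integers bounded by a constant, and let $\omega$ be the least number of them whose deletion leaves a non-decreasing sequence. On acyclic digraphs with $n$ nodes, $n^{\mathcal O(\omega+1)}$ operations suffice, and polynomially many suffice only if $\omega$ is bounded. For a fixed number of blocks and large $\omega\le\log n$, the exponent is optimal up to a constant factor. The $k$-sum, trimmed-mean and anti-trimmed-mean problems need $2^{n^{\Omega(1)}}$ operations if their parameters may grow with $n$. The lower bounds are unconditional, hold on series-parallel digraphs and count additions only.

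**Keywords:** Shortest path problem, universal objective function, pure dynamic programming, tropical circuit, lower bound.

## 1 Introduction

The sum shortest path problem (sum SPP) is solved by the recursion of Bellman [2], in which the labels to be added or compared are known before the costs are. Replacing addition by maximization gives a recursion for the bottleneck SPP. Both problems are special cases of the *universal shortest path problem (Univ-SPP)* [16, 17]. Let $G=(V,E)$ be an acyclic digraph without parallel edges, with $n$ nodes, source $s$, sink $t$ and costs $c(e)\ge0$. For weight coefficients $\lambda=(\lambda_1,\dots,\lambda_l)$, the task is to compute

$$\mathrm{OPT}(c)=\min_P f_\lambda(P),\qquad f_\lambda(P)=\sum_{i=1}^l\lambda_i\,c_{(i)}(P). \tag{1}$$

Here $P$ ranges over the $(s,t)$-paths with $l$ edges, of which we assume there is at least one, and $c_{(i)}(P)$ is the $i^{th}$-largest edge cost of $P$. We call the indices $i$ *ranks*, and we apply $f_\lambda$ to vectors in $\mathbb R^l$ in the same way. A *block* is a maximal run of equal coefficients, and $p$ denotes the number of blocks.

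For fixed $p$, Turner [16, Section 4.3] solves (1) in strongly polynomial time by recursions whose constraints are read off the sorted list of edges. We ask for which objective functions this dependence on the costs can be removed.

A *pure dynamic program* for given $G$ and $\lambda$ is a finite sequence of *gates*. Each gate is an edge cost, a real constant, or the minimum, maximum or sum of two earlier gates, its *operands*. The last gate has to equal $\mathrm{OPT}(c)$ for all $c\ge0$. The *size* is the number of gates. There is no restriction on the subproblems which the gates represent.

Every gate is a continuous, non-decreasing, piecewise affine function of $c$ with non-negative integer gradients. Hence the coefficients must be non-negative integers even if $G$ is a single path, which excludes objectives of balanced type. We fix an integer $A\ge1$ and assume $\lambda\in\{0,\dots,A\}^l$ throughout. Hidden constants depend only on $A$, and $\log$ has base 2.

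The answer is governed by the *defect*

$$\omega=\omega(\lambda):=l-\text{(length of a longest non-decreasing subsequence of }\lambda). \tag{2}$$

We construct pure dynamic programs of size $n^{\mathcal O(\omega+1)}$. Conversely, for every fixed $\lambda$ of sufficiently large defect, $n^{\Omega(\omega/\log^6p)}$ additions are necessary as $n\to\infty$, even if minima and maxima are free. Since $p=\mathcal O(\omega+1)$, this determines the exponent up to a factor polylogarithmic in $\omega$, and up to a constant factor in Turner's setting of fixed $p$. If $\omega\ge n^{1/4}$ and $l\le n/2$, then $2^{n^{\Omega(1)}}$ additions are necessary.

Section 2 discusses earlier work. The recursion is given in Section 3. In Section 4 we prove the lower bound and apply both results to the objective functions of [16]. Section 5 names the remaining gaps.

## 2 Ordered Objectives and Pure Dynamic Programs in Literature

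Univ-SPP is due to Turner and Hamacher [17]. Among its special cases, the $k$-max problem was solved by Gorski and Ruzika [6] using bisection over the sorted costs. The $k$-sum problem was solved by Punnen and Aneja [14], whose method amounts to the identity

$$\sum_{i=1}^kc_{(i)}(P)=\min_{e'\in E}\Big(k\,c(e')+\sum_{e\in P}\max\{c(e)-c(e'),0\}\Big). \tag{3}$$

It gives a recursion of polynomial size if subtraction is permitted. Turner [16] treats $(k_1,k_2)$-max, trimmed-mean and block objectives by resource constrained shortest paths. For fixed $p$ and each ordering of the edges, her block algorithm is a $(\min,+)$ program of polynomial size which is correct for all costs with that ordering. For the $k$-sum SPP, our lower bound thus shows that subtraction and knowledge of the ordering each save an exponential factor.

Pure dynamic programs are also known as tropical circuits, see Jukna [10]. Most lower bounds concern programs with only one of the operations $\min$ and $\max$. They go back to Jerrum and Snir [9]. Recent results are those of Kluk and Nederlof [13] for graphs of bounded pathwidth and of Hertrich and Stargalla [7] for programs with scalar multiplication. Such programs compute only concave or only convex functions, whereas (1) is in general neither.

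Having both operations makes a real difference. Jukna and Seiwert showed that minimum spanning trees need $2^{\Omega(\sqrt n)}$ gates over $(\min,+)$ [11], but only $\mathcal O(n^3)$ gates over $(\min,\max,+)$ [12]. The published superpolynomial bounds known to us for the latter model are transferred from monotone circuit complexity, compare [10]. This does not bound the number of additions, since $\min$ and $\max$ alone express every monotone Boolean function.

Our proof borrows several standard devices. The descent to a gate which accounts for a constant fraction of a solution is common in tropical circuit complexity [10]. Passing to a well-spread subfamily and applying Janson's inequality is familiar from work on sunflowers [1, 15]. Ordering inputs by the value of a gate is related to the triangles of Garg et al. [5]. Covering violations of monotonicity by intervals is an idea from property testing [4].

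## 3 Almost Non-Decreasing Weight Coefficients

We describe the recursion as a game. One player builds the path and makes claims about the ranks of its edges. The other player can punish false claims while remembering only $\mathcal O(\omega)$ edges.

**Theorem 1.** *On acyclic digraphs, problem (1) with $\lambda\in\{0,\dots,A\}^l$ has a pure dynamic program of size $n^{\mathcal O(\omega+1)}$.*

*Proof.* The vector $\lambda$ is the sum of the indicator vectors of the sets $\{i:\lambda_i\ge\alpha\}$, $\alpha=1,\dots,A$. Each of them differs from a vector $(0,\dots,0,1,\dots,1)$ in at most $\omega$ ranks. Hence $f_\lambda(P)$ is a sum of at most $A\omega$ terms $c_{(k)}(P)$ and $A$ terms

$$\sum_{i=k_0+1}^lc_{(i)}(P)-\sum_{j=1}^hc_{(k_j)}(P),\qquad 0\le k_0<k_1<\dots<k_h\le l,\quad h\le\omega. \tag{4}$$

Player Min reveals a path $P$ edge by edge, and player Max replies after each edge. For each term we give rules such that Min can keep the payment at most the value of the term, while Max can force at least this value without knowing the future edges.

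For a term $c_{(k)}(P)$, Min marks exactly $k-1$ edges. Max takes the first unmarked edge and may exchange the edge he holds for any later unmarked edge when it appears. The cost of his final edge is paid. Min achieves her goal by marking the $k-1$ most expensive edges, and Max achieves his by always keeping the more expensive edge.

For a term (4), Min puts $k_0$ edges into class 0, $k_j-k_{j-1}$ edges into class $j$ for $j=1,\dots,h$, and the rest into class $h+1$. Edges of class 0 are free and those of class $h+1$ are paid. Let $Y_j$ be the union of classes $1,\dots,j$. Call a set of edges independent if its members can be assigned to distinct indices $j\le h$ such that each lies in its $Y_j$. This defines a transversal matroid of rank $h$, in which independence depends only on the classes.

Max adds each new edge of classes $1,\dots,h$ to his hand. If this creates a circuit, he removes one edge of the circuit, and its cost is paid. His final hand is a basis and is not paid. If Min fills the classes in order of non-increasing cost, every edge of $Y_j$ costs at least $c_{(k_j)}(P)$. The payment is then at most (4).

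Now let Min play arbitrarily, and let Max always remove a most expensive edge of the circuit. He then ends with a basis of minimum cost. Sort the edges outside class 0 by their costs $c'_1\ge c'_2\ge\cdots$ and put $m_j=|Y_j|=k_j-k_0$. For $j=1,\dots,h$, let $e_j$ be the last edge of $Y_j\setminus\{e_1,\dots,e_{j-1}\}$ in this order. These edges form a basis.

Fix $j$ and let $Z$ consist of the edges in positions $m_j$ and later. For $i\ge j$ we have $|Y_i\cap Z|\ge m_i-m_j+1\ge i-j+1$. Moreover, either $e_i\in Z$ or $Y_i\cap Z\subseteq\{e_1,\dots,e_{i-1}\}$. By induction on $i$, at least $i-j+1$ of $e_1,\dots,e_i$ lie in $Z$. Taking $i=h$, the $j^{th}$-largest cost in our basis is at most $c'_{m_j}$. The payment is therefore at least the sum of all $c'_i$ with $i\notin\{m_1,\dots,m_h\}$. Since $c'_i\ge c_{(k_0+i)}(P)$, this is at least (4).

We play all games simultaneously on the same path. Min may only make moves which can be completed to an $(s,t)$-path with $l$ edges and the prescribed numbers of marks and class members. The value of this game is $\mathrm{OPT}(c)$. A state consists of the current node, $\mathcal O(\omega+1)$ counters, and $\mathcal O(\omega)$ held edges with their classes. There are $n^{\mathcal O(\omega+1)}$ states and moves, and they do not depend on $c$. Hence

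$$\mathrm{value}(\text{state})=\min_{\text{moves}}\ \max_{\text{replies}}\big(\text{costs paid}+\mathrm{value}(\text{next state})\big) \tag{5}$$

is the required program. □

## 4 Lower Bounds for Large Defect

We compare costs under which only one path is cheap with costs under which many detours are available, none of them an improvement. Some gate which accounts for about half of the cheap path must take the same value in both cases. We design the detours such that, whichever half this is, one kind of detour is cheaper on that half. A gate can ignore these detours only if it serves a small fraction of all paths.

### 4.1 Stable Windows

For a set $S$ of ranks, let $\lambda(S)=\sum_{i\in S}\lambda_i$ be its weight. For an interval $I$ of ranks, let $\Lambda_I(q)$ be the weight of its first $q$ ranks.

**Definition 1.** A *window* is an interval $I$ of ranks which is partitioned into non-empty sets, called *slots*. The slots are grouped into disjoint ordered pairs, called *links*. *Prices* are obtained by choosing a *transfer* $\delta\in[1/4,3/4]$ for each link $(S,S')$ and setting

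$$\beta(S)=\lambda(S)-\delta,\qquad\beta(S')=\lambda(S')+\delta. \tag{6}$$

The window is *stable* if, for all prices and every non-empty proper subset $Q$ of its slots,

$$\sum_{S\in Q}\beta(S)\le\Lambda_I(q)-\frac14,\qquad\text{where }q=\sum_{S\in Q}|S|. \tag{7}$$

An *$(R,D)$-system* consists of disjoint stable windows with $R$ links in total and slots of size at most $D$, together with $R$ ranks of positive weight outside the windows, called *anchors*.

For example, call $k$ a *descent* if $\lambda_k>\lambda_{k+1}$. Then $\{k,k+1\}$ with the link $(\{k\},\{k+1\})$ is a stable window. If there are few descents, we need larger windows. An interval $J$ of $b$ ranks is an *$\varepsilon$-bump* if

$$h_J(z):=\Lambda_J(z)-z\,\lambda(J)/b\ \ge\ \varepsilon b\quad\text{for some }z\in\{0,\dots,b\}. \tag{8}$$

**Lemma 1.** *Let $0<\varepsilon\le1$ and $D=192A^3/\varepsilon^3$. Every $\varepsilon$-bump $J$ of length $b\ge D$ contains a $(\lceil b/D\rceil,D)$-system.*

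*Proof.* Put $\nu=\lceil b/D\rceil$, so that $\nu\le\varepsilon^3b/(96A^3)$. Let $\varphi(z)=\varepsilon b/4+\varepsilon z(b-z)/b$. The function $h_J-\varphi$ is negative at $0$ and $b$, is at least $\varepsilon b/2$ at some $z^*$, and changes by at most $2A$ per step. Let $x<z^*<y$ be the nearest integers at which it is non-positive. Then $b':=y-x\ge\varepsilon b/(2A)\ge2\nu$.

Let $I$ consist of the ranks in positions $x+1,\dots,y$ of $J$, and let $\bar\lambda=\lambda(I)/b'$. We have $h_J>\varphi$ strictly between $x$ and $y$, and $h_J\le\varphi$ at $x$ and $y$. So $h_J$ exceeds its chord over $[x,y]$ by at least as much as $\varphi$ does, that is,

$$\Lambda_I(q)-q\bar\lambda\ge\varepsilon q(b'-q)/b\qquad(0<q<b'). \tag{9}$$

Deal the ranks of $I$ cyclically to $2\nu$ slots in order of non-increasing weight, and pair the slots arbitrarily. The slot sizes differ by at most 1 and lie between $b'/(4\nu)$ and $D$. The slot weights differ by at most $A$. Hence the numbers $\beta(S)-|S|\bar\lambda$ have absolute value at most $2A+3/4$, and their sum is zero. For $Q$ as in (7) and $j=\min\{|Q|,2\nu-|Q|\}\ge1$, this gives

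$$\sum_{S\in Q}\beta(S)-q\bar\lambda\le(2A+3/4)j\le3Aj-1/4.$$

Both $q$ and $b'-q$ are at least $jb'/(4\nu)$, and one of them is at least $b'/2$. The right hand side of (9) is thus at least

$$\frac{\varepsilon jb'^2}{8\nu b}\ge\frac{j\varepsilon^3b}{32A^2\nu}\ge3Aj,$$

so $I$ is stable. Finally, the first $x$ ranks of $J$ have weight at least $h_J(x)\ge\varepsilon b/4-2A\ge A\nu$. At least $\nu$ of them have positive weight and can serve as anchors. □

**Lemma 2.** *Let $0<\rho\le\omega$, $\varepsilon=1/(4\lceil\log(8p)\rceil)$ and $D=192A^3/\varepsilon^3$. There is an $(R,D)$-system with*

$$\lfloor\rho/(48AD)\rfloor\le R\le5\rho/D. \tag{10}$$

*Proof.* Suppose first that $\rho\le4pD$, and put $R=\lfloor\rho/(48AD)\rfloor$. Among any $A+1$ consecutive block boundaries there is a descent. Since $p\ge2$, there are at least $\lfloor p/(4A)\rfloor\ge3R$ descents $k_1<k_2<\cdots$. We take $R$ anchors $k_1,k_4,\dots$ and $R$ windows $\{k_2,k_2+1\},\{k_5,k_5+1\},\dots$.

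Now let $\rho>4pD$ and $u=\lfloor\rho/(2p)\rfloor$, so that $u\ge\rho/(4p)>D$. Cut the ranks into *cells* of $u$ consecutive ranks and a shorter remainder. The remainder and the cells on which $\lambda$ is not constant contain fewer than $pu\le\rho/2$ ranks. Let $\mathcal J$ be the family of $\varepsilon$-bumps which are unions of cells and have length at most $2\rho$. We claim that $\mathcal J$ covers more than $\rho/2$ ranks.

Assume not. Call a cell *good* if $\lambda$ is constant on it and it lies in no member of $\mathcal J$. Fewer than $\rho$ ranks lie outside the good cells. Two successive good cells therefore span an interval $J$ of length at most $\rho+2u\le2\rho$, which has at most $8p$ cells.

Repeatedly replace this interval by the first half of its cells, rounded up, until only the first good cell remains. None of these intervals is an $\varepsilon$-bump, because each contains a good cell. By (8), each step raises the average weight by less than $2\varepsilon$. The coefficient on the first good cell is thus less than $\lambda(J)/|J|+1/2$. Keeping the last half instead shows that the coefficient on the second good cell is greater than $\lambda(J)/|J|-1/2$. As both are integers, the first is at most the second. So $\lambda$ is non-decreasing on the good cells and $\omega<\rho$, a contradiction.

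Take a minimal subfamily of $\mathcal J$ with the same union, ordered from left to right. Its odd-numbered members are pairwise disjoint, and so are its even-numbered members. Hence we can select disjoint members of $\mathcal J$ of total length between $\rho/4$ and $9\rho/4$. Applying Lemma 1 to each of them gives $\rho/(4D)\le R\le9\rho/(2D)$. □

### 4.2 The Digraph and Its Detours

Fix an $(R,D)$-system with $D\ge6$ and $R$ sufficiently large, and let $r$ be the largest even integer not exceeding $R/3$. By Bollobás [3], for every sufficiently large even $r$ there is a cubic graph $H$ on $\{1,\dots,r\}$ in which every set of $x\le r/2$ nodes is left by at least $x/6$ edges. We call its nodes *stages*.

For each of the $3r$ ordered pairs $(i,i')$ of adjacent stages, take a separate link $(S,S')$ and give $S$ to stage $i$ and $S'$ to stage $i'$. At most five links are left. They go to distinct stages, with both slots in the same stage. Each stage $i$ also receives its own anchor $k_i$. Let $K_i$ consist of $k_i$ and the ranks in the at most eight slots of stage $i$, and let $W_i$ be the total weight of these slots.

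For a positive integer $N$, the digraph $G$ is a series composition of $r+1$ parts. Part $i\le r$ consists of $N$ parallel paths, called *branches*, each with one edge for every rank in $K_i$. The last part is a single path with one edge for every remaining rank. Thus $G$ is series-parallel and has at most $l+8DrN$ nodes.

The $(s,t)$-paths $P_a$ are indexed by $a\in\{1,\dots,N\}^r$. Each has exactly one edge for every rank, so its costs form a vector in $\mathbb R^l$, which need not be sorted. For $v\in\mathbb R^l$, let $c^a(v)$ be the cost vector which is $v$ on $P_a$ and 1 on all other edges.

Next we choose prices. Let $\sigma$ assign a sign $\pm1$ to every edge $e=\{i,i'\}$, $i<i'$, of $H$. The link of $(i,i')$ gets the transfer $1/2+\sigma_e/4$ and the link of $(i',i)$ gets $1/2-\sigma_e/4$. Leftover links get $1/2$. If $\beta_i$ denotes the total price of the slots of stage $i$, then for all $\tau\in\mathbb R^r$

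$$\sum_i\tau_i(\beta_i-W_i)=\frac12\sum_{e=\{i,i'\},\,i<i'}\sigma_e(\tau_{i'}-\tau_i). \tag{11}$$

We use one of two lists $\sigma^1,\dots,\sigma^L$ of sign vectors, each with an associated number $\Gamma$.

* The *long list* contains all sign vectors. Here $L=2^{3r/2}$ and $\Gamma=r/(36A)$.
* The *short list* contains the rows of a Hadamard matrix whose order is the power of two in $[3r/2,3r)$, truncated to $3r/2$ entries, and their negatives. Here $L\le6r$ and $\Gamma=\sqrt r/(9A)$.

Let $\beta^j$ be the prices belonging to $\sigma^j$, and put

$$C=9AD,\qquad w=\lfloor\Gamma/(3C)\rfloor,\qquad T_j=(16Al)^j\quad(j=0,\dots,L). \tag{12}$$

Note that $W_i\le C$ and $|\beta^j_i|\le C$. Let $U\subseteq\mathbb R^l$ be the subspace of vectors which are constant on each window, and let $\|\cdot\|$ be the maximum norm.

From now on, fix a pure dynamic program for $G$ and $\lambda$. For a gate $g$, write $g^a(v)=g(c^a(v))$. We first find a point at which all these functions are affine, also for comparatively long steps along $U$.

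**Lemma 3.** *There are $\theta\in U$, $\mu\in(0,1)^l$, $\eta\in(0,1]$ and $\zeta>0$ such that $v(d):=\theta+\zeta(\mu+d)$ has the following properties for all $d$ with $\|d\|\le CT_L$.*

*(a) We have $v(d)\in(0,1)^l$, and $v(d)_k>v(d)_{k'}$ whenever $k<k'$ do not lie in a common window. If $\|d\|\le C\eta$, then $\mu+d$ and $v(d)$ are strictly decreasing.*

*(b) Every $g^a$ is affine near $v(0)$. Its gradient $\gamma(g,a)$ at this point satisfies*

$$g^a(v(d))=g^a(v(0))+\zeta\langle\gamma(g,a),d\rangle\qquad\text{if }d\in U\text{ or }\|d\|\le C\eta. \tag{13}$$

*Proof.* There is a finite set of hyperplanes such that all functions $g^a$ are affine on each component of the complement of their union. The non-increasing vectors in $U\cap(0,1)^l$ with ties only inside windows form a non-empty open subset of $U$. Choose $\theta$ in this subset such that it lies only on those hyperplanes which contain all of $U$. Choose a strictly decreasing $\mu\in(0,1)^l$ which lies on none of the latter.

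Let $\eta$ be so small that, for $\|d\|\le C\eta$, the vector $\mu+d$ is strictly decreasing and on the same side of the hyperplanes containing $U$ as $\mu$. For these $d$, and for all $d\in U$, the points $v(d)$ and $v(0)$ are strictly on the same side of each hyperplane containing $U$. All other hyperplanes miss $\theta$. Both claims therefore hold for sufficiently small $\zeta$. □

We call $d$ *admissible* if $\|d\|\le C\eta$, or if $d\in U$ and $\|d\|\le CT_L$. Let $\chi\in U$ be the indicator vector of the union of the windows, and let $\mathbf e_k$ be the unit vectors. The detours are given by

$$d^0=-\eta\Big(\chi-\sum_i\frac{W_i}{\lambda_{k_i}}\mathbf e_{k_i}\Big),\qquad d^j=T_j\Big(\chi-\sum_i\frac{\beta^j_i}{\lambda_{k_i}}\mathbf e_{k_i}\Big)\quad(j=1,\dots,L). \tag{14}$$

A *mixture* is a vector which coincides on each $K_i$ with one of $0,d^0,\dots,d^L$ and is zero elsewhere. Stability implies that no mixture improves the objective value.

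**Lemma 4.** *Every mixture $d$ satisfies $f_\lambda(v(d))\ge f_\lambda(v(0))$.*

*Proof.* On a slot $S$, the vector $d$ has a constant value $d_S\in\{0,-\eta,T_1,\dots,T_L\}$. Put $b_S=\beta^j(S)$ if $d_S=T_j$, and $b_S=\lambda(S)$ if $d_S\le0$. For a window $I$, let $f_I$ be the objective function formed from the coordinates and coefficients in $I$. By Lemma 3 (a) and (14),

$$\frac{f_\lambda(v(d))-f_\lambda(v(0))}{\zeta}=\sum_I\Big(f_I(\mu+d)-f_I(\mu)-\sum_{S\subseteq I}d_Sb_S\Big). \tag{15}$$

Consider the term of one window $I$. If no $d_S$ is positive, the order of the coordinates in $I$ is unchanged and the term is zero. If all $d_S$ equal the same $T_j$, it is zero because the prices add up to $\lambda(I)$.

Otherwise, the slots with the largest value $T_j$, $j\ge1$, form a non-empty proper subset $Q$ with $q$ ranks. The coordinates of $\mu+d$ are at least $T_j$ on these ranks and at least $-1$ on the rest of $I$. Hence $f_I(\mu+d)\ge T_j\Lambda_I(q)-Al$, while $f_I(\mu)\le Al$. The slots outside $Q$ have $|d_S|\le T_{j-1}$ and $|b_S|\le2A|S|$. By (7), the term is at least $T_j/4-4Al\,T_{j-1}=0$. □

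Call an integer vector $\gamma$ with $0\le\gamma\le\lambda$ *central* if the number of stages $i$ with $\gamma_{k_i}>0$ lies between $r/3$ and $2r/3$. With respect to such a vector some detour is an improvement, even if it is unavailable in $w$ stages. For a set $F$ of stages, let $d^{j,F}$ be the mixture which is zero on the stages in $F$ and equals $d^j$ on the others.

**Lemma 5.** *For every central $\gamma$ there is an index $j\in\{0,\dots,L\}$ with the following property. For every set $F$ of at most $w$ stages, some admissible $z\ge d^{j,F}$ satisfies $\langle\gamma,z\rangle<0$.*

*Proof.* Put $\tau_i=\gamma_{k_i}/\lambda_{k_i}\in[0,1]$, and let $\xi$ be the vector of the differences $\tau_{i'}-\tau_i$ in (11). At least $r/18$ edges of $H$ join a stage with $\tau_i=0$ to one with $\tau_i\ge1/A$. Hence $\|\xi\|_1\ge r/(18A)$ and $\|\xi\|_2\ge\sqrt{r/18}/A$.

The long list contains a $\sigma$ with $\langle\sigma,\xi\rangle=\|\xi\|_1$. Over the short list, the mean of $\langle\sigma,\xi\rangle^2$ is $\|\xi\|_2^2$ by orthogonality, so it contains a $\sigma$ with $\langle\sigma,\xi\rangle\ge\|\xi\|_2$. In both cases, (11) gives an index $j^*\ge1$ with $\sum_i\tau_i(\beta^{j^*}_i-W_i)\ge\Gamma$. Setting $X=\langle\gamma,\chi\rangle-\sum_i\tau_iW_i$, we obtain

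$$\langle\gamma,d^0\rangle=-\eta X,\qquad\langle\gamma,d^{j^*}\rangle\le T_{j^*}(X-\Gamma). \tag{16}$$

If $X\ge\Gamma/2$, take $j=0$ and $z=d^{0,F}$, so that $\|z\|\le C\eta$. Since $0\le\gamma\le\lambda$, setting stage $i$ to zero raises the inner product by at most $\eta W_i$. Thus $\langle\gamma,z\rangle\le\eta(wC-\Gamma/2)<0$.

If $X<\Gamma/2$, take $j=j^*$ and obtain $z$ from $d^j$ by setting only the coordinates $k_i$, $i\in F$, to zero. Then $z\in U$ is admissible, $z\ge d^{j,F}$, and $\langle\gamma,z\rangle\le T_j(wC-\Gamma/2)<0$. □

### 4.3 Counting Additions

Put $x^a=c^a(v(0))$. A *labeling for $a$* assigns a label in $\{0,\dots,L\}$ to every branch outside $P_a$. It defines a cost vector $y$ which is $v(0)$ on $P_a$ and is given by $v(d^j)$ on each branch with label $j$. By Lemma 3 (a), Lemma 4 and the monotonicity of $f_\lambda$,

$$y\le x^a\qquad\text{and}\qquad\mathrm{OPT}(y)=\mathrm{OPT}(x^a)=f_\lambda(v(0)). \tag{17}$$

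**Lemma 6.** *For every $a$ and every labeling for $a$, there is an operand $g$ of an addition such that $g(y)=g(x^a)$ and $\gamma(g,a)$ is central.*

*Proof.* We walk from the last gate towards the inputs, maintaining $g(y)=g(x^a)$ and $\gamma(g,a)\le\lambda$. At the last gate, the first condition holds by (17). Its gradient is $\lambda$, because $\mathrm{OPT}(c^a(v))=f_\lambda(v)$ on $(0,1)^l$ and $v(0)$ is strictly decreasing. Note that every gate $g'$ satisfies $g'(y)\le g'(x^a)$.

At a minimum, choose an operand $g'$ with $g'(x^a)=g(x^a)$. Then $g(y)\le g'(y)\le g'(x^a)=g(x^a)$. At a maximum, choose an operand with $g'(y)=g(y)$. Then $g(y)=g'(y)\le g'(x^a)\le g(x^a)$. In both cases equality holds throughout. The functions $g^a$ and $(g')^a$ are affine near $v(0)$, agree at $v(0)$, and one dominates the other. So they have the same gradient.

At an addition, both operands inherit both conditions, since gradients are non-negative and add up. We choose an operand whose gradient is positive at the larger number of anchors $k_i$.

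This number of anchors is $r$ at the start and at most 1 at the end. It changes only at additions, where at least half of it is retained. The first gate at which it is at most $2r/3$ has the required properties. □

We use Janson's inequality in the following form [8, Theorem 2.14]. Let a random set $\Omega$ contain the elements of a finite ground set independently, and let $B_1,B_2,\dots$ be finitely many non-empty subsets of the ground set. Put $M=\sum_i\Pr[B_i\subseteq\Omega]$ and $\Delta=\sum\Pr[B_i\cup B_{i'}\subseteq\Omega]$, where the second sum is over all ordered pairs with $B_i\cap B_{i'}\ne\emptyset$, including $i=i'$. Then $\Omega$ contains none of the sets $B_i$ with probability at most $\exp(-M^2/(2\Delta))$.

**Theorem 2.** *There are constants $c_0,\Theta_0>0$, depending only on $A$, with the following property. Let $\lambda\in\{0,\dots,A\}^l$ have defect $\omega\ge1$ and $p$ blocks, let $n\ge2l$, and suppose that*

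$$\Theta:=\frac{\max\big\{\min\{\omega,\log n\},\ \min\{\sqrt\omega,\,n^{1/8}\}\big\}}{\log^6p}\ \ge\ \Theta_0. \tag{18}$$

*Then there is a series-parallel digraph with at most $n$ nodes, all of whose $(s,t)$-paths have $l$ edges, on which every pure dynamic program for (1) has at least $n^{c_0\Theta}$ additions.*

*Proof.* We first fix the parameters. If the maximum in (18) is attained by its first term, we take $\rho=\min\{\omega,\log n\}$ and the long list. Otherwise we take $\rho=\min\{\omega,n^{1/4}\}$ and the short list. Lemma 2 gives a system with $D=\mathcal O(\log^3p)$. For large $\Theta_0$, the numbers $n$ and $r$ are large, $r=\Omega(\rho/D)$ and $r\le2\rho/D$. By (12), we have $w=\Omega(\rho/D^2)$ for the long list and $w=\Omega(\sqrt\rho/D^{3/2})$ for the short list. So $w=\Omega(\Theta)$, and we may assume $w\ge18$. Put

$$N=\Big\lfloor\frac n{16Dr}\Big\rfloor,\qquad\kappa=8r(L+1)\,w\ln n. \tag{19}$$

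Then $G$ has at most $n$ nodes and $N=\Omega(n/\rho)$. For the long list, $L\le n^{1/4}$ and $\kappa=\mathcal O(n^{1/4}\log^3n)$. For the short list, $\kappa=\mathcal O(\rho^{5/2}\log n)$. In both cases $n^{1/9}\le N/\kappa\le n$ and $2(L+1)\le n$.

Let the program have $s_+$ additions. It suffices to prove

$$2s_+(L+1)\ge(N/\kappa)^w, \tag{20}$$

since then $s_+\ge n^{w/9-1}\ge n^{w/18}$. Assume that (20) is false. In particular, $2s_+<n^w$.

For each $a$, choose the labels independently and uniformly at random. The additions have at most $2s_+$ operands. By Lemma 6, one of them, say $g$, has a central gradient $\gamma(g,a)$ and satisfies

$$\Pr[g(y)=g(x^a)]\ge1/(2s_+)>n^{-w}. \tag{21}$$

Lemma 5 assigns an index $j$ to $\gamma(g,a)$. By the pigeonhole principle, the same pair $(g,j)$ belongs to all members $a$ of a set $\mathcal A$ with $|\mathcal A|>N^r(N/\kappa)^{-w}$.

Choose a largest set $F$ of stages such that some choice of branches in these stages is shared by at least $\kappa^{-|F|}|\mathcal A|$ members of $\mathcal A$. The empty set qualifies, so $F$ exists. Let $\mathcal B$ be the set of members sharing this choice. From $|\mathcal B|\le N^{r-|F|}$ we get $|F|<w\le r$. By maximality, any choice of branches in a non-empty set $F'$ of further stages is shared by at most $\kappa^{-|F'|}|\mathcal B|$ members of $\mathcal B$.

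Fix $a\in\mathcal B$ with the largest value $g(x^a)$. Let $\mathcal B'$ consist of the members of $\mathcal B$ which differ from $a$ in every stage outside $F$. Then $|\mathcal B'|\ge(1-r/\kappa)|\mathcal B|\ge|\mathcal B|/2$.

Consider a random labeling for $a$. Suppose that, for some $a'\in\mathcal B'$, all branches of $P_{a'}$ outside $F$ have label $j$. Then $y$ equals $v(d^{j,F})$ on $P_{a'}$ and is less than 1 elsewhere. With the vector $z$ which Lemma 5 provides for $\gamma(g,a')$ and $F$, we have $y\le c^{a'}(v(z))$. Monotonicity and (13) give

$$g(y)\le g(x^{a'})+\zeta\langle\gamma(g,a'),z\rangle<g(x^{a'})\le g(x^a). \tag{22}$$

Thus the event in (21) can only occur if there is no such $a'$.

We apply Janson's inequality to the set $\Omega$ of branches with label $j$. Each $a'\in\mathcal B'$ contributes the set of its $r'=r-|F|$ branches outside $F$. With $\pi=1/(L+1)$, we have $M=|\mathcal B'|\pi^{r'}$. Grouping the pairs by the set $F'$ of stages outside $F$ in which they agree yields

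$$\Delta\le|\mathcal B'|\sum_{F'\ne\emptyset}\kappa^{-|F'|}|\mathcal B|\,\pi^{2r'-|F'|}\le2M^2\Big(\big(1+\tfrac1{\pi\kappa}\big)^r-1\Big)\le\frac{4rM^2}{\pi\kappa}, \tag{23}$$

where the last step uses $r\le\pi\kappa$. The probability that there is no such $a'$ is therefore at most $\exp(-\pi\kappa/(8r))=n^{-w}$. This contradicts (21). □

### 4.4 $k$-Sum SPP, Trimmed-Mean SPP and Other Variants

Theorems 1 and 2 together classify all bounded integer weight coefficients.

**Corollary 1.** *A class of weight vectors with entries in $\{0,\dots,A\}$ admits pure dynamic programs of polynomial size on all acyclic digraphs if and only if its defects are bounded.*

*Proof.* Sufficiency is Theorem 1. A non-decreasing vector has at most $A+1$ blocks, and inserting an entry creates at most two more. Hence $p\le2\omega+A+1$. For $n=2l$ we get $\Theta\ge\omega^{1/8}/\log^6(2\omega+A+1)$. This tends to infinity with $\omega$, so necessity follows from Theorem 2. □

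The table lists the defects of the standard objective functions with non-negative coefficients in [16]. Exponents denote repetition, and $k'=l-k_1-k_2$.

| Objective function | $\lambda$ | $\omega$ |
|---|---|---|
| sum, sum of the $k$ smallest costs | $1^l$, $\ 0^{l-k}1^k$ | $0$ |
| bottleneck, $k$-max, $k$-min | one entry 1, otherwise 0 | $\le1$ |
| algebraic sum | $2\,1^{l-1}$ | $\le1$ |
| $(k_1,k_2)$-max | two entries 1, otherwise 0 | $\le2$ |
| $k$-sum | $1^k0^{l-k}$ | $\min\{k,l-k\}$ |
| $(k_1,k_2)$-trimmed-mean | $0^{k_1}1^{k'}0^{k_2}$ | $\min\{k_2,k'\}$ |
| $(k_1,k_2)$-anti-trimmed-mean | $1^{k_1}0^{k'}1^{k_2}$ | $\min\{k_1,k'\}$ |

**Corollary 2.** *On acyclic digraphs, the problems in the first four rows have pure dynamic programs of polynomial size, with an exponent independent of $k$, $k_1$ and $k_2$. For the problems in the last three rows, let $n\ge2l$ and let $\omega$ exceed a suitable absolute constant. In the worst case over acyclic digraphs with at most $n$ nodes,*

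*(a) $n^{\Omega(\omega)}$ additions are necessary and $n^{\mathcal O(\omega)}$ gates are sufficient if $\omega\le\log n$,*

*(b) $2^{\Omega(n^{1/8}\log n)}$ additions are necessary if $\omega\ge n^{1/4}$.*

*Proof.* Apply Theorems 1 and 2 with $A=2$, noting that $p\le3$ in the last three rows. □

The two trimming parameters thus play different roles. Ignoring any number $k_1$ of expensive edges keeps the program polynomial as long as $k_2$ is fixed. On sufficiently long paths, the exponent grows linearly with the number $k_2\le\log n$ of ignored cheap edges.

All paths of the digraphs in Theorem 2 have the same length, so the lower bounds also hold without a cardinality constraint. The upper bounds carry over to that version by minimizing over $l$.

## 5 Conclusion

For bounded non-negative integer coefficients, Univ-SPP on acyclic digraphs has a cost-independent $(\min,\max,+)$ recursion of polynomial size exactly when the coefficients are non-decreasing up to a bounded number of exceptions. Sorting the edges can therefore be avoided for the $k$-max, $k$-min, algebraic sum and $(k_1,k_2)$-max problems of [16]. The $k$-sum, trimmed-mean and anti-trimmed-mean problems have no such recursion when their parameters are unrestricted, although they are solvable in strongly polynomial time.

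Two quantitative gaps remain. One is the factor $\log^6p$ in Theorem 2. The other concerns defects much larger than $\log n$, where our lower bound on the exponent grows like $\sqrt\omega$ and the upper bound like $\omega$. Moreover, our constants deteriorate as $A$ grows. The proof therefore covers neither unbounded coefficients nor programs which may divide by constants.
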